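# Global mechanical normal form with two feedback forces for generic nonlinear state-space systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear system with $n$ states and at least two independent inputs is fixed, for example a chain of masses with two actuators. It is shown that a smooth vector field on $\mathbb R^n$ with isolated equilibria is globally diffeomorphic to this system under smooth static feedback if and only if its Jacobians at the equilibria can be assigned by linear feedback, up to similarity transformations whose determinants have a common sign. This holds whenever the Jacobians are cyclic, and hence generically. For one input the statement is false. If $n\ge10$, however, one input suffices near every compact set which has connected complement and contains no equilibrium.

## 1 Introduction

A first order model rarely shows whether it could be the equation of motion of a mechanical structure. For linear models, Mayet and Kammermeier (2021) look for a state transformation which produces second order equations and confines the input to a few force directions. Their transformation consists of position coordinates followed by the time derivatives of these coordinates. The same recipe can be written down for a nonlinear model, but its invertibility is then a global problem. This raises the question of how much structure can be prescribed. Can the masses, dampers and springs be fixed in advance, with all nonlinearity confined to a few forces, and how many forces are needed?

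For linear models this is pole placement, which was settled by Wonham (1967) and, including the Jordan structure, by Rosenbrock (1970). Kazantzis and Kravaris (2000) assign linear dynamics to a nonlinear plant near one equilibrium. Ricardo and Respondek (2010) and Mestdag and Crampin (2011) recognize mechanical systems when the velocity directions are determined by the inputs or are given, and Cariñena et al. (2016) construct tangent bundle structures from the dynamics. Kvalheim (2026) reproduces prescribed first order dynamics asymptotically in a fully actuated system with twice as many states. In terms of outputs, the question is whether a few functions and their time derivatives can form exactly $n$ coordinates. The generic embedding theorems of Takens (1981) and Gauthier and Kupka (2001) use $2n+1$ coordinates, while Eichhorn et al. (1998) obtain scalar equations for special three-dimensional systems.

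In this work the question is answered for every controllable linear plant with at least two independent inputs and every smooth vector field on $\mathbb R^n$ with isolated equilibria. Only the linearizations at the equilibria matter (Thm. 2.1). Periodic orbits, chaotic attractors and finite escape times are no obstruction. Thus two forces suffice for a generic system of any dimension, and one force does not. For $n\ge10$, one force does suffice near any compact set without equilibria whose complement is connected (Thm. 3.1).

The proofs use fast oscillations in the manner of Kuiper (1955) and of convex integration (Gromov, 1986). Making an approximate steering exact by a small correction is an idea also used by Agrachev and Caponigro (2009). The single input case is inspired by the flexibility of nondegenerate curves (Little, 1970; Casals et al., 2017).

## 2 Mechanical Normal Form with Two Forces

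A linear mechanical system $M\ddot q+D\dot q+Kq=Wu$ with $M=M^T>0$ has the first order form

$$\dot x=Ax+Bu,\qquad A=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}D\end{bmatrix},\quad B=\begin{bmatrix}0\\M^{-1}W\end{bmatrix}.\tag{1}$$

Only controllability will be used. Hence $(A,B)$ is any controllable pair with $B\in\mathbb R^{n\times p}$ of rank $p$, and $n$ may be odd. All maps are smooth ($C^\infty$). For a given system $\dot x=f(x)$ on $\mathbb R^n$, a diffeomorphism $\Phi$ and a feedback $u$ are sought such that

$$\Phi'(x)f(x)=A\Phi(x)+B\,u(\Phi(x)).\tag{2}$$

Differentiation at the equilibria gives a necessary condition, because $\det\Phi'$ has constant sign:

**(C)** There is $\varepsilon\in\{1,-1\}$ such that, for the Jacobian $J$ at each equilibrium, real matrices $T,L$ exist with $TJT^{-1}=A+BL$ and $\varepsilon\det T>0$.

In this section it is shown that (C) is sufficient if $p\ge2$ and the equilibria are isolated.

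Linear feedback and linear changes of coordinates do not affect the problem. Therefore $(A,B)$ is taken in the form of Brunovský (1970),

$$\dot x_{c,i}=x_{c,i+1}\quad(i<r_c),\qquad \dot x_{c,r_c}=u_c,\qquad c=1,\dots,p,$$

with controllability indices $r=r_1\ge\dots\ge r_p$. The case $r=1$ is trivial, so let $r\ge2$ and hence $n\ge3$.

The derivative of a function $h$ along a vector field $X$ is written $Xh$. Let $V_j$ be spanned by the coordinate directions with $i>r_c-j$. Then $V_1=\operatorname{im}B$, $V_{j+1}=V_j+AV_j$ and $V_r=\mathbb R^n$. Define

$$\mathcal A_j=\{X:\ X(x)-Ax\in V_j\text{ for all }x\},\qquad Z_j=\{x:\ Ax\in V_j\}.$$

One has $\dim Z_j=\dim V_j$. Every field belongs to $\mathcal A_r$, and the aim is to reach $\mathcal A_1$. For any field $X$ consider the substitution

$$x_{c,i}\ \mapsto\ X^{i-1}x_{c,1}\qquad(i\le r_c-j+1),\tag{3}$$

which leaves the other coordinates unchanged. Where it is a diffeomorphism, it transforms $X$ into $\mathcal A_j$. It is the identity on open sets where $X$ already belongs to $\mathcal A_j$.

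Functions of a phase $\theta$ have period 1. Their mean is denoted by $\langle\cdot\rangle$, and $g^{(-k)}$ is the $k$-fold primitive of mean zero. Infinite compositions are justified as follows. Suppose that diffeomorphisms $\Psi_i$ have locally finite compact supports and move points by $O(2^{-i})$ in a complete Riemannian metric. Then their compositions in either order, and the inverses of these, become stationary on compact sets. The limits are therefore diffeomorphisms.

### 2.1 Transformation near the Equilibria

Let $\ell$ be the $x_{1,1}$-axis. It lies in $\ker A$ and is orthogonal to $V_{r-1}$. The first task is to transform $f$ into a field which belongs to $\mathcal A_1$ near $\ell$ and has no zeros outside $\ell$.

After a reflection one has $\varepsilon=1$. At an equilibrium, apply the affine map with linear part $T$ which moves it to the origin, and then Eq. (3) with $j=1$. The latter map has derivative $I$ at the origin. Translations along $\ell$ preserve $\mathcal A_1$. This gives orientation preserving germs which transform $f$ into $\mathcal A_1$ and send the equilibria to a closed discrete set of new points on $\ell$.

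Since $n\ge3$, the equilibria can be joined to their images by a locally finite family of disjoint arcs. The disc theorem (Hirsch, 1976, Ch. 8), applied in disjoint neighborhoods of these arcs, extends the germs to one diffeomorphism of $\mathbb R^n$.

Near its zeros the resulting field $X$ takes values in $V_1$ along $\ell$, so it is tangent to $\ell$ only at the zeros themselves. Elsewhere tangency is a condition of codimension $n-1\ge2$ on the 1-jet of a curve, and it is removed by a small isotopy.

Choose $Y\in\mathcal A_1$ which equals $X$ near the zeros and has no further zeros on $\ell$. On every interval between zeros, choose the path $Y|_\ell$ in $V_1\setminus0$ homotopic in $\ell^\perp\setminus0$ to the normal component of $X$, relative to the ends. This is possible because $V_1\setminus0$ is connected, and $\ell^\perp\setminus0$ is either simply connected or equal to $V_1\setminus0$. Consequently, $X$ and $Y$ are joined by fields $X_s$ which do not depend on $s$ near the zeros and are nowhere else tangent to $\ell$.

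Following Moser (1965), solve

$$\partial_sX_s+[P_s,X_s]=0$$

near $\ell$. This is a linear differential equation for $P_s$ along the trajectories of $X_s$. Away from the zeros, prescribe $P_s=0$ on the transverse hypersurface $\{x+y: x\in\ell,\ y\perp\ell,\ y\perp X_s(x)\}$. The solution extends by zero near the zeros. After a cutoff it is bounded, and its flow fixes $\ell$ and transforms $X$ into $Y$ near $\ell$.

It now suffices to prove the following step and to apply it for $j=r-1,\dots,1$:

**(S)** If $X\in\mathcal A_{j+1}$ belongs to $\mathcal A_1$ near $\ell$ and has no zeros outside $\ell$, then a diffeomorphism which is the identity near $\ell$ transforms $X$ into $\mathcal A_j$.

### 2.2 Choice of Clocks

Put $V=V_j$, $d=\dim V\ge2$ and $\Omega=\mathbb R^n\setminus\ell$. Split the state as $x=(z,w)\in V^\perp\times V$, and write the $z$-component of $Ax$ as $A_0z+B_0w$. Then $X\in\mathcal A_j$ means $Xz=A_0z+B_0w$, whereas $X\in\mathcal A_{j+1}$ means

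$$Xz=A_0z+B_0a\tag{4}$$

for some function $a:\mathbb R^n\to V$. The oscillations will be driven by clocks, that is, functions which increase along $X$. They must remain clocks when $Xz$ is changed arbitrarily. They will be obtained from coordinates $(z,F)$ on $\Omega$ with $XF\ne0$.

First, a field $Y:\Omega\to V\setminus0$ is chosen which is independent of $X$ near $\ell$. In a thin closed tube around $\ell$, the vector $X(x)$ lies in $V$ only for $x\in Z_j$. The part of $Z_j\setminus\ell$ in this tube is homotopy equivalent to $S^{d-2}$, so that $X$ is null-homotopic there as a map into $V\setminus0$. Lifting a null-homotopy to $GL(V)$ yields a second null-homotopic map which is pointwise independent of $X$. It extends to the required field $Y$ on $\Omega$.

Next, independence is achieved everywhere. It is automatic outside $S=Z_{j+1}\setminus\ell$, because $X\notin V_{j+1}$ there. Let $\varrho_s:S\to S$, with $\varrho_0=\mathrm{id}$, push $S$ radially into the tube and fix the points near $\ell$. By homotopy lifting there are $g_s:S\to GL(V_{j+1})$ with $g_s\cdot(X\circ\varrho_s)=X$, where $g_s=I$ for $s=0$ and near $\ell$. The subbundles

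$$E_{1-s}=\mathbb R\,g_s\cdot(Y\circ\varrho_s)\oplus V_{j+1}^\perp$$

have codimension at least two, and $X\notin E_0$ on $S$. Lemma A.1(b) transforms $X$ within $\mathcal A_{j+1}$, without changing it near $\ell$, into a field which is independent of $Y$ on $\Omega$.

Finally, choose a 1-form $\alpha$ on $\Omega$ with $\alpha(X)=\alpha(Y)=1$. The subbundles

$$E_s=\{h-(1-s)\alpha(h)Y:\ h\in V^\perp\}$$

are complementary to $V$, and $X\notin E_0$ since $E_0\subset\ker\alpha$. Lemma A.1(a), with $S=\Omega$, gives a diffeomorphism $(z,F)$ of $\Omega$ with $XF\ne0$. It is used only as an auxiliary coordinate system.

Choose $\rho(x)=\operatorname{dist}(x,\ell)^2/\epsilon(x_{1,1})$ with a positive function $\epsilon$ so small that $X$ belongs to $\mathcal A_j$ on $\{\rho\le1\}$. In Eq. (4) one can then take $a=w$ on this tube.

A *box* for $X$ consists of bounded open sets $O,U$ with $\bar O\subset U$ and a coordinate function $\tau$ near $\bar U$ such that:

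- $X\tau>0$ on $\bar U$ and $|\tau|<1$ on $\bar O$;
- every trajectory through $\bar O$ runs inside $U$ from $\{\tau<-2\}$ to $\{\tau>2\}$.

Every point of $\{\rho\ge1\}$ lies in a small box with $U\subset\{\rho>1/2\}$ and $\tau=\xi\cdot F+\mathrm{const}$, where $\xi\in V$. Moreover, one can ensure that $|w|$ has no local maximum on any level set of $(z,\tau)$ in $U$. To this end choose $e\in V$ not parallel to $XF$ at the given point, and take $\xi\perp e$. Let $\partial_e$ be the derivative in the coordinates $(z,F)$. If $w\ne0$ at the point, a generic $e$ gives $\partial_e|w|^2\ne0$. If $w=0$, then $\partial_e^2|w|^2>0$. All these conditions persist under small changes of $\xi$.

Thus there is a locally finite sequence of such boxes $(O_i,U_i,\tau_i)$, with pairwise independent vectors $\xi_i$, and there are compact sets $\mathcal K_i\subset O_i$ whose union is $\{\rho\ge1\}$. Choose $\delta_i\le2^{-i}$ such that the closed $\delta_i$-neighborhood of $\mathcal K_i$ lies in $O_i$. For $x\in\mathcal K_i$, let $\Lambda_i(x)$ be the component of $x$ in

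$$\{y:\ |y-x|<\delta_i,\ z(y)=z(x),\ \tau_i(y)=\tau_i(x)\}.$$

In the coordinates $(z,F)$ this is an open part of an affine space of dimension $d-1\ge1$. In particular, every path in $\Lambda_i(x)$ is a limit of paths in $\Lambda_i(x')$ as $x'\to x$.

### 2.3 Candidate for the New Coordinates

A function $v$ is now constructed such that $(z,v)$ is a diffeomorphism of $\mathbb R^n$, $v=w$ on $\{\rho\le1\}$, and

$$a(x)\in\operatorname{int}\operatorname{conv}v(\Lambda_i(x))\qquad\text{for all }i\text{ and }x\in\mathcal K_i.\tag{5}$$

Let $R$ be a loop in $SO(V)$ with $R(0)=I$ whose image is $1/4$-dense in the operator norm. Put

$$v=(1+\sigma)R(\sigma)w,\qquad\sigma=\sigma(z,|w|),\qquad\sigma(z,t)=\int_0^t\vartheta(z,t')\,dt'.$$

Here $\vartheta\ge0$ is supported where $t>0$ and $\rho>1$; note that $\rho$ depends only on $z$ and $t=|w|$, and increases with $t$. Every such choice gives a diffeomorphism $(z,v)$ which is the identity on the tube.

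Let $x\in\mathcal K_i$. Since $|w|$ has no local maximum on $\Lambda_i(x)$, this set contains a path on which $w/|w|$ varies by less than $1/4$ and $|w|$ covers a neighborhood of an interval $[t_1,t_2]$ with $|w(x)|<t_1<t_2$. The same interval works for all points of $\mathcal K_i$ near $x$, and finitely many such neighborhoods cover $\mathcal K_i$.

Let $\vartheta$ be a locally finite sum of bump functions, one for each neighborhood. If the bumps are high enough, then on each path $\sigma$ runs through a full period while $(1+\sigma)|w|>2|a(x)|$. For every unit vector $e$ the path therefore contains a point with $e\cdot v>|a(x)|$. This proves Eq. (5).

### 2.4 Subsequent Removal of the Defect

The boxes are treated one after another. At every stage $(z,v)$ is a diffeomorphism and

$$Xz=A_0z+B_0\big((1-\kappa)v+\kappa a\big)\tag{6}$$

for a function $0\le\kappa\le1$. In addition, all untreated boxes are boxes for the current field $X$ and satisfy Eq. (5). Initially $\kappa=1$, and the *defect* $\kappa(a-v)$ vanishes on $\{\rho\le1\}$. Stage $i$ replaces $X$ by a conjugate field and adds $\mathcal K_i$ to the zero set of the defect. The index $i$ is omitted.

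For $x\in\mathcal K$, Eq. (5) expresses $a(x)$ as a convex combination, with positive coefficients, of finitely many values $v(y)$, $y\in\Lambda(x)$, which span $V$ affinely. Each $y$ is the image of $x$ under an isotopy which preserves $(z,\tau)$ and is supported in the $\delta$-ball around $x$. Because the values span affinely, the coefficients extend to smooth positive functions near $x$. A partition of unity now gives finitely many such diffeomorphisms $\phi^\nu$, $\nu\ge1$, and functions $c_\nu\ge0$ supported in $O$ with

$$\chi:=\sum_\nu c_\nu\le1,\qquad\chi=1\text{ on }\mathcal K,\qquad\sum_\nu c_\nu\,v\circ\phi^\nu=\chi a.\tag{7}$$

Run each isotopy forward and backward in turn. This gives a loop $\phi_\theta$ with $\phi_0=\mathrm{id}$ which rests for a while at the identity and at each $\phi^\nu$. Choose periodic functions $\beta_0,\beta_\nu\ge0$ of mean 1, supported in the respective resting intervals. Let $0\le\psi\le1$ be supported in $O$ and equal to 1 on the supports of $\chi$ and of the loop. For large $N$ define, with $\theta=N\tau(x)$,

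$$\omega=1-\psi+\psi\beta_0,\qquad\lambda=\omega(1-\kappa\chi)+\kappa\sum_\nu c_\nu\beta_\nu+\frac\psi N,$$

$$\tilde\kappa=\frac{\omega\kappa(1-\chi)}\lambda,\qquad\tilde v=v\circ\phi_\theta.$$

One has $\lambda>0$ and $0\le\tilde\kappa\le1$, and $\tilde v=v$ wherever $\omega>0$. Define $X_N\in\mathcal A_{j+1}$, equal to $X$ outside the support of $\psi$, by

$$X_NF=\lambda^{-1}XF,\qquad X_Nz=A_0z+B_0\big((1-\tilde\kappa)\tilde v+\tilde\kappa a\big).\tag{8}$$

The new defect is

$$\tilde\kappa(a-\tilde v)=\frac{\omega(1-\chi)}\lambda\,\kappa(a-v).$$

It vanishes on $\mathcal K$ and wherever the old defect vanished. Furthermore,

$$\lambda\big((1-\tilde\kappa)\tilde v+\tilde\kappa a\big)=\omega\big((1-\kappa)v+\kappa(1-\chi)a\big)+\kappa\sum_\nu c_\nu\beta_\nu\,v\circ\phi^\nu+\frac\psi N\tilde v.$$

Apart from the terms with the factor $1/N$, the mean of $\lambda$ is 1, and by Eq. (7) the mean of $\lambda X_N$ is $X$. Also $\lambda X_N\tau=X\tau$.

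Lemma B.1 therefore shows that $X$ is conjugate to $X_N+H_N$, by diffeomorphisms supported in $U$ which tend uniformly to the identity. The fields $H_N$ have values in $V_{j+1}$, are supported in a fixed compact subset of $U\setminus\bar O$, and tend to zero with all derivatives.

Write $H_Nz=B_0e_N$, using a fixed right inverse of $B_0$ on its image. The new data are

$$X_N+H_N,\qquad\tilde v+e_N,\qquad a+e_N,\qquad\tilde\kappa.$$

They satisfy Eq. (6), and the addition of $e_N$ does not alter the defect. The map $(z,\tilde v+e_N)=(z,v+e_N)\circ\phi_{N\tau}$ is a diffeomorphism for large $N$, because $\phi_\theta$ preserves $\tau$. It differs from $(z,v)$ by a diffeomorphism which is supported in $U$ and moves points by at most $3\delta$.

Only finitely many untreated boxes meet $\bar U$. For each of them, $X_N\tau_k=\lambda^{-1}X\tau_k>0$ by Eq. (8). This survives the addition of $H_N$, since $X_N=X$ on its support. The condition on trajectories survives because the conjugacy is uniformly close to the identity.

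It remains to check Eq. (5) for these boxes. Let $x\in\mathcal K_k$ and let $e$ be a unit vector. Then $e\cdot v>e\cdot a(x)$ on a short path in $\Lambda_k(x)$. Since $\xi$ and $\xi_k$ are independent, the path can be chosen such that $\tau$ is not constant on it. For large $N$ it contains a point with $N\tau\in\mathbb Z$, and there $\tilde v=v$. This argument is uniform for pairs near $(x,e)$. Compactness and $e_N\to0$ give Eq. (5) for the new data.

Now choose $N$ at stage $i$ so large that the conjugacy also moves points by at most $2^{-i}$. In the limit one obtains a conjugate field and a diffeomorphism $(z,v)$ with $Xz=A_0z+B_0v$ everywhere. In the coordinates $(z,v)$ this field belongs to $\mathcal A_j$. Nothing has been changed near $\ell$, so (S) is proved. Together with App. D this establishes the main result.

**Theorem 2.1 (Global Mechanical Normal Form).** *Let $(A,B)$ be controllable with $\operatorname{rank}B\ge2$, and let $f$ be a smooth vector field on $\mathbb R^n$ with isolated equilibria. A diffeomorphism $\Phi:\mathbb R^n\to\mathbb R^n$ and a smooth feedback $u$ satisfying Eq. (2) exist if and only if (C) holds. In particular, they exist if the Jacobian at every equilibrium is cyclic.*

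The last condition is generic, since generic fields have only nondegenerate equilibria with simple eigenvalues. Three consequences are worth stating.

1. Fix a chain of $m\ge2$ masses and springs with forces on the first two masses. Every field on $\mathbb R^{2m}$ with isolated equilibria and cyclic Jacobians is, in suitable global coordinates, this chain with two feedback forces $u_1(q,\dot q)$ and $u_2(q,\dot q)$.
2. For every such field on $\mathbb R^n$ and all positive integers $r_1+r_2=n$, there are outputs $h_1,h_2$ for which $(h_1,\dots,f^{r_1-1}h_1,h_2,\dots,f^{r_2-1}h_2)$ is a diffeomorphism of $\mathbb R^n$.
3. By Rosenbrock (1970), matrices with $TJT^{-1}=A+BL$ exist exactly if the degrees $d_1\ge d_2\ge\cdots$ of the invariant polynomials of $J$ satisfy $d_1+\dots+d_c\ge r_1+\dots+r_c$ for $c=1,\dots,p$. If some $r_c$ is odd, changing the sign of that chain reverses $\det T$. In this case Rosenbrock's inequalities alone decide the nonlinear problem.

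## 3 Extension for a Single Input

For $p=1$ the theorem fails, see App. E. In Brunovský coordinates, Eq. (2) now says that $\Phi=(h,fh,\dots,f^{n-1}h)$ for one function $h$. It is shown that for $n\ge10$ such coordinates nevertheless exist near any compact set $\mathcal K$ which has connected complement and contains no equilibrium.

### 3.1 Prolongation of a Chain

Let $x=(z,w,y)\in\mathbb R^k\times\mathbb R^{n-k-l}\times\mathbb R^l$ with $k\ge2$ and even $l\ge4$, and let $Xz_i=z_{i+1}$ for $i<k$. Let $\mathcal P$ be a compact set of points $(z,w)$, and let $\mathcal D\subset\mathbb R^l$ be a closed ball. The following statement will be used twice:

**(P)** Suppose that for each point of $\mathcal P$ there is a linear function $\tau$ of $(z_1,\dots,z_{k-1},w)$ with $X\tau=1$ at this point for all $y\in\mathcal D$. Then there is a function $h$ such that $(h,Xh,\dots,X^{k+l-1}h,w)$ embeds the interior of $\mathcal P\times\mathcal D$. If $0\notin\mathcal D$, then also $(X^kh,\dots,X^{k+l-1}h)\ne0$ there.

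For the proof, take $\Gamma:\mathbb C^n\to\mathbb R^l$ from Lemma C.1 and fix a small $\delta>0$. The set $\mathcal P$ has arbitrarily fine finite open covers which consist of $n$ families of disjoint sets. Hence there are functions $\chi_1,\dots,\chi_n$ of $(z,w)$ with $\sum\chi_c^2=1$ on $\mathcal P$, and locally linear clocks $\tau_c$ of the given type near their supports. For a sufficiently fine cover, $X\tau_c$ is within $\delta$ of 1 in $C^1(\mathcal D)$ at every point of $\operatorname{supp}\chi_c$. Put

$$\psi=\big(\chi_ce^{\mathrm iN\tau_c}\big)_{c=1}^n,\qquad h=z_1+N^{1/2-k}\,\Gamma(\psi)\cdot y.$$

Introduce the stretched coordinates $\zeta=(Nz_1,\dots,Nz_{k-1},z_k,Nw)$. Let $G$ stand for functions which, for $x$ in any fixed ball, are bounded and Lipschitz in $(\zeta,y)$ uniformly in $N$. Differentiation gives

$$X^j\big(\Gamma(\psi)\cdot y\big)=N^j\big(\Gamma_j\cdot y+G/N\big),\qquad\Gamma_j=\Big(\sum_c(X\tau_c)\,\partial_c\Big)^j\Gamma(\psi).$$

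Here $\partial_c$ generates the rotation of the $c$-th complex coordinate, and the coefficients $X\tau_c$ are not differentiated. The functions $\Gamma_j$ are also of type $G$.

Stretch $(h,\dots,X^{k-1}h,w)$ in the same way as $(z,w)$, and multiply $X^jh$ by $N^{k-j-1/2}$ for $j\ge k$. The map in (P) becomes

$$(\zeta,y)\ \mapsto\ \big(\zeta,\ (\Gamma_j\cdot y)_{k\le j<k+l}\big)+N^{-1/2}G.\tag{9}$$

Over $\mathcal P$ one has $|\psi|=1$. For fixed $\zeta$, the second component of the leading term is $O(\delta)$-close in $C^1(\mathcal D)$ to the linear map with rows $\partial^j\Gamma(\psi)$, where $\partial=\sum\partial_c$. The implied constant depends only on $\Gamma$ and $\mathcal D$. By Lemma C.1 these linear maps are uniformly invertible.

For small $\delta$, the leading term in Eq. (9) thus has a Lipschitz inverse, uniformly in $N$. If $0\notin\mathcal D$, its second component is also bounded away from zero. For large $N$ both properties pass to the full map, which proves (P).

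### 3.2 Construction of the Output

Since $\mathcal K$ does not separate $\mathbb R^n$, every map $\mathcal K\to S^{n-1}$ is null-homotopic by Borsuk's separation theorem (Hurewicz and Wallman, 1941, Ch. VI). Hence $f$ can be changed outside a neighborhood of $\mathcal K$ so that it has no zeros at all.

Choose $k\in\{2,3\}$ with $n-k$ even. Thm. 2.1, with indices $(k,2,1,\dots,1)$, transforms $f$ into a field $X$ with

$$Xz_i=z_{i+1}\quad(i<k),\qquad Xw_1=w_2.\tag{10}$$

The coordinates are $(z,w,y)$ with $y\in\mathbb R^4$, and $w$ has $n-k-4\ge4$ components.

On the contractible set $Z_1=\{z_2=\dots=z_k=w_2=0\}$, the field takes values in $V_1\setminus0$. Hence there is a homotopy $g_s:Z_1\to GL(V_1)$ with $g_1=I$ and $X=g_0\,\partial/\partial z_k$. Apply Lemma A.1(b) on $S=Z_1$ to

$$E_s=g_s\big(V_1\cap\ker dz_k\cap\ker dw_2\big)\oplus V_1^\perp.$$

Afterwards Eq. (10) still holds, and $(Xz_k,Xw_2)\ne0$ on $Z_1$.

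Enclose the image of $\mathcal K$ in the interior of a set $\mathcal P\times\mathcal D$, and translate $y$ so that $0\notin\mathcal D$. Replace $w_3$ by

$$w_3+\chi\,(1-Xw_3)\,\frac{z_k\,Xz_k+w_2\,Xw_2}{(Xz_k)^2+(Xw_2)^2}.$$

Here $\chi$ is the product of a fixed compactly supported cutoff, equal to 1 near $\mathcal P\times\mathcal D$, and a cutoff of small width $\epsilon$ in the distance to $Z_1$. The correction and its $w_3$-derivative are $O(\epsilon)$, so this is a change of coordinates. In the new coordinates $Xw_3=1$ on $Z_1\cap(\mathcal P\times\mathcal D)$.

The hypothesis of (P) now holds. One takes a multiple of $z_i$ where $z_{i+1}\ne0$, a multiple of $w_1$ where $w_2\ne0$, and $w_3$ at the remaining points. The result is a chain of length $k+4$ whose last four members do not vanish simultaneously on the image of $\mathcal K$.

Extend the transformed field from a neighborhood of this image to $\mathbb R^n$, keeping the chain equations. Near the image, the longer chain supplies its own clocks. Hence (P) applies again, with all $l=n-k-4$ remaining coordinates as $y$. This yields a chain of length $n$.

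**Theorem 3.1 (Normal Form with One Force).** *Let $n\ge10$, let $(A,B)$ be controllable with a single input, and let $f$ be a smooth vector field on $\mathbb R^n$. Let $\mathcal K$ be a compact set which has connected complement and contains no equilibrium. Then Eq. (2) holds on a neighborhood of $\mathcal K$, for a smooth feedback $u$ and an embedding $\Phi$ of this neighborhood into $\mathbb R^n$. Equivalently, the system is transformed there into one scalar equation $h^{(n)}=u(h,\dot h,\dots,h^{(n-1)})$.*

## 4 Conclusion

With two inputs, a controllable linear plant can be given any smooth dynamics with isolated equilibria that satisfies (C), up to a global change of coordinates. For generic nonlinear systems, the linear part of the mechanical normal form can therefore be any controllable mechanical system with two independent forces.

The construction uses rapid oscillations and gives no useful bound on the feedback gain. The given system is autonomous, so external inputs are not carried along. For a single force, the case of compact sets containing equilibria and the dimensions $3\le n\le9$ are not settled here.

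## Appendix A: Avoiding a Subbundle

**Lemma A.1.** *Let $X$ be a vector field on an open set $\Omega\subset\mathbb R^n$, and let $S\subset\Omega$ be closed. Let $E_s$, $0\le s\le1$, be a smooth family of tangent subbundles near $S$ of codimension at least two, with $E_s+V_j=\mathbb R^n$ and $X\notin E_0$ on $S$. Then there is a diffeomorphism $\Psi$ of $\Omega$ with $\Psi_*X\notin E_1$ on $S$. One may require either*

*(a) $\Psi(x)-x\in V_j$ for all $x$, or*

*(b) $\Psi_*X\in\mathcal A_j$, provided that $X\in\mathcal A_j$.*

*If $C\subset\Omega$ is closed and $E_s$ does not depend on $s$ near $S\cap C$, then $\Psi$ can be taken to be the identity on $C$.*

Subbundles given along a submanifold $S$ are first extended to a neighborhood by projection.

*Proof.* Substituting partial sums of a partition of unity for $s$ splits the homotopy into compactly supported ones. Each of these is subdivided by uniform continuity and a further partition of unity. One obtains a locally finite sequence of steps. Each is supported in a ball disjoint from $C$, on which the old and new subbundles are complementary to one fixed subspace of $V_j$. It suffices to realize one step with arbitrarily small displacement.

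Choose linear coordinates $(y,\eta)$ such that this subspace is $\{y=0\}$. The subbundles are graphs $d\eta=P\,dy$ and $d\eta=\tilde P\,dy$. By changing one matrix entry at a time, one may assume that

$$(\tilde P-P)\,dy=(\varphi\,d\tau,0,\dots,0),$$

where $\tau$ is a component of $y$ and $\varphi$ has compact support. Combine the first two components of $\eta$ into a complex number, and write $X\eta-P\,Xy=(\zeta,e)$ with $\zeta\in\mathbb C$. On $S$ it is known that $(\zeta,e)\ne0$, and it is required that $(\zeta,e)\ne(\varphi X\tau,0)$.

The subset of $S$ where $e=0$ and $|\zeta|\le|\varphi X\tau|$ is compact. On it, $\zeta\ne0$ and $X\tau\ne0$. The Bessel function $J_0(\alpha)=\langle\exp(\mathrm i\alpha\cos2\pi\theta)\rangle$ decreases from 1 to 0 on an interval $[0,\alpha_0]$. Choose a function $0\le\alpha<\alpha_0$, compactly supported in the ball and in $\{X\tau\ne0\}$, such that $|\zeta|/J_0(\alpha)>|\varphi X\tau|$ on that compact set. The Kuiper-type loop

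$$\gamma(x,\theta)=\zeta\,\frac{\exp(\mathrm i\alpha\cos2\pi\theta)}{J_0(\alpha)}-\zeta$$

has mean zero and is regarded as a vector in the first two $\eta$-directions. On $S$, wherever $e=0$, one has $|\zeta+\gamma|>|\varphi X\tau|$. Thus $X+\gamma$ avoids the new subbundle on $S$ for every $\theta$.

For (a), put

$$\Psi_N(x)=x+(NX\tau)^{-1}\gamma^{(-1)}(x,N\tau).$$

For (b), modify this map in every chain with $k=r_c-j+1\ge2$, by taking its first $k$ components to be

$$x_{c,i}+X^{i-1}\Big((NX\tau)^{-k}\gamma_{c,k}^{(-k)}(x,N\tau)\Big),\qquad i\le k.$$

This preserves the equations which define $\mathcal A_j$. It changes $\Psi_N$ by $O(N^{-2})$ and its derivative by $O(N^{-1})$. In both cases

$$\Psi_N=\mathrm{id}+O(1/N),\qquad\Psi_N'=I+\gamma\otimes d\tau/X\tau+O(1/N).$$

Since $d\tau(\gamma)=0$, the determinant tends to 1. A local diffeomorphism of $\mathbb R^n$ which is the identity outside a compact set is a diffeomorphism. Finally, $\Psi_N'X=X+\gamma+O(1/N)$, and compactness gives the claim for large $N$. ∎

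## Appendix B: Exact Averaging

**Lemma B.1.** *Let $(O,U,\tau)$ be a box for $X\in\mathcal A_j$. Suppose that $X_N\in\mathcal A_j$ and $\lambda_N>0$ satisfy $\lambda_NX_N\tau=X\tau$ and*

$$(\lambda_NX_N,\lambda_N)=(X,1)+G_0(x,N\tau)+G_1(x,N\tau)/N,$$

*where $G_0,G_1$ are periodic in the phase and compactly supported in $O$, and $\langle G_0\rangle=0$. Then for large $N$ there are diffeomorphisms $\Psi_N$, supported in $U$ and tending uniformly to the identity, with $(\Psi_N)_*X=X_N+H_N$. The fields $H_N$ have values in $V_j$, are supported in a fixed compact subset of $U\setminus\bar O$, and tend to zero with all derivatives.*

*Proof.* The flow of $X/X\tau$ gives coordinates $(y,\tau)\in\mathcal D\times(-2,2)$ on a neighborhood of $\bar O$ in $U$, in which $X=\mu^{-1}\partial_\tau$. One has $\bar O\subset\mathcal D_0\times(-1,1)$ for a compact set $\mathcal D_0\subset\mathcal D$. The trajectories of $X_N$ and their time $t$ satisfy

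$$\frac{d(y,t)}{d\tau}=(0,\mu)+g_0(y,\tau,N\tau)+g_1(y,\tau,N\tau)/N,\qquad\langle g_0\rangle=0.$$

Let $(y_N,t_N)(y,\tau)$ be the solution with value $(y,0)$ at $\tau=-1$, and let $(y,t_\infty)$ be the corresponding solution for $X$. Subtracting $g_0^{(-1)}/N$ from the unknown leaves a perturbation which is $O(1/N)$ with all $y$-derivatives. By Gronwall's inequality, $(y_N,t_N)\to(y,t_\infty)$ with all $y$-derivatives, locally uniformly in $\tau$.

For $\tau\le7/4$ define

$$\Psi_N^0(y,\tau)=(y_N(y,\sigma),\sigma),\qquad\text{where }t_N(y,\sigma)=t_\infty(y,\tau).$$

Since $\partial_\sigma t_N>0$, this is an embedding for large $N$, and it transforms $X$ into $X_N$. It is the identity for $\tau\le-1$ and for $y\notin\mathcal D_0$, and it tends uniformly to the identity. For $5/4\le\tau\le7/4$ the convergence includes all derivatives, because $X_N=X$ for $\tau\ge1$.

Interpolate between $\Psi_N^0$ and the identity on $4/3\le\tau\le5/3$. This gives a compactly supported diffeomorphism. The transformed field differs from $X_N$ only on $\mathcal D_0\times[5/4,7/4]$, by a term which tends to zero with all derivatives. The substitution (3) for this field is the identity outside the same set and tends to the identity with all derivatives. Composing with it yields a field in $\mathcal A_j$, whose difference from $X_N$ has the stated properties. ∎

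## Appendix C: A Map with Independent Derivatives

Let $\partial$ be the derivative along the flow $\psi\mapsto e^{\mathrm it}\psi$ of $\mathbb C^n$.

**Lemma C.1.** *For all $n,k$ and every even $l\ge4$ there is a smooth map $\Gamma:\mathbb C^n\to\mathbb R^l$ such that $\partial^k\Gamma,\dots,\partial^{k+l-1}\Gamma$ are independent at every point of the unit sphere.*

*Proof.* Let $\mathcal L$ be the space of $2\pi$-periodic $H^1$-loops in $SO(l)$, and let $\mathcal L^E$ consist of the loops of energy at most $E$. Left translation identifies $\mathcal L$ with the product of $SO(l)$ and the based loop space, and the energy depends only on the second factor. Since $SO(l)$ has positive Ricci curvature, the index of a geodesic tends to infinity with its length. By Morse theory (Milnor, 1963, §§16–22), the pair $(\mathcal L,\mathcal L^E)$ is therefore $2n$-connected for a sufficiently large regular value $E$. Fix such a value.

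Let $\Xi$ be skew-symmetric with eigenvalues $\pm\mathrm i,\dots,\pm\mathrm il/2$, and let $b$ be a cyclic vector for it. For an integer $\nu$, the circle acts on $\mathcal L$ by

$$(\alpha c)(t)=c(t+\alpha)\,e^{\nu\alpha\Xi}.$$

This action preserves the energy and fixes the loop $e^{-\nu t\Xi}$. The constant map from $S^{2n-1}$ to this loop is equivariant. The sphere is built from free cells $S^1\times D^{2i}$ with $i<n$. Cell by cell, the map can therefore be deformed to an equivariant map $\psi\mapsto c_\psi\in\mathcal L^E$.

The loops in $\mathcal L^E$ are equicontinuous. Hence there is a smooth probability density $\kappa$, independent of $\nu$, such that $g(\psi)=\int\kappa(t)c_\psi(t)\,dt$ is within $1/2$ of the orthogonal matrix $c_\psi(0)$. Equivariance gives

$$g(e^{\mathrm i\alpha}\psi)=\Big(\int\kappa(t-\alpha)c_\psi(t)\,dt\Big)e^{\nu\alpha\Xi},\qquad\text{and so}\qquad\partial^jg=\nu^j\big(g\,\Xi^j+O(1/\nu)\big).$$

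The vectors $\Xi^kb,\dots,\Xi^{k+l-1}b$ are independent, since $\Xi$ is invertible. For large $\nu$, the map $\Gamma=gb$ thus has the required property, and its $\partial$-derivatives are continuous. It is smoothed by convolution over $U(n)$, which commutes with $\partial$, and then extended to $\mathbb C^n$. ∎

## Appendix D: Sign of the Determinant for Cyclic Jacobians

Every invertible matrix $T$ with rows $h_cJ^{i-1}$, $i\le r_c$, satisfies $TJT^{-1}=A+BL$ for some $L$. Let $J$ be cyclic, let $p\ge2$, and put $s=r_p\le n/2$. A cyclic row vector identifies rows with polynomials in $t$ modulo the characteristic polynomial.

Let the first $p-1$ chains be consecutive parts of $1,t,\dots,t^{n-s-1}$, and let the last chain be $g,tg,\dots,t^{s-1}g$. Denote by $m_i(g)$ the coefficient of $t^{n-1}$ in the remainder of $t^ig$. The functionals $m_0,\dots,m_{n-1}$ are independent, and the first $s$ of them vanish on the first $p-1$ chains. Consequently,

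$$\det T=\mathrm{const}\cdot\det\big(m_{i+j}(g)\big)_{0\le i,j<s}$$

with a nonzero constant. Since $2s-2<n$, this Hankel matrix is arbitrary. For $m_i=\sum_{\nu=1}^sc_\nu\nu^i$ its determinant has the sign of $c_1\cdots c_s$. Both signs of $\det T$ therefore occur, so that cyclic Jacobians satisfy (C).

## Appendix E: Example Which Requires Two Inputs

The equilibria of $h^{(n)}=u(h,\dots,h^{(n-1)})$ are the zeros of $u(\cdot,0,\dots,0)$, and the Jacobian determinant there is $(-1)^{n+1}\partial_1u$. If there are exactly two equilibria and both are nondegenerate, their determinants must have opposite signs. Now consider

$$\dot\zeta=\mathrm i(\zeta^2-1),\quad\zeta=x_1+\mathrm ix_2,\qquad\dot x_k=-kx_k\quad(3\le k\le n).$$

This system has exactly two equilibria, and both have the simple eigenvalues $\pm2\mathrm i,-3,\dots,-n$. Hence it has no global normal form with one input, whereas Thm. 2.1 provides one with two. For $n\ge3$ it even satisfies (C) with $p=1$, because the Jacobians are cyclic and commute with the reflection of $x_3$.
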